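# Nearest Faces of Two Convex Polyhedra: An Exact Criterion, Short Descents and a Linear-Time, Constant-Memory Algorithm in $R^3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Llanas, Fernández de Sevilla and Feliu proved that a local minimum of the distance between the faces of two convex polyhedra in $R^3$ is global if the two faces are reciprocally visible. We replace visibility by a necessary and sufficient condition, valid in every dimension. For disjoint polyhedra we show further that every reciprocally visible pair is joined to an optimal pair by a nonincreasing path whose length is linear in the number of faces. The descent algorithm of those authors can take quadratically many steps. In $R^3$ we give a deterministic algorithm that finds an exact nearest pair of points from read-only boundary representations in linear time, with a constant number of memory cells. This time is optimal for deterministic algorithms without preprocessing.

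**Key words:** Distance between convex polyhedra, Global optimality criterion, Monotone paths, Constant workspace, Prune and search

## 1. Introduction

Collision detection and motion planning rely on repeated computations of the distance between convex solids. Let $\mathcal P$ and $\mathcal Q$ be bounded convex polyhedra with nonempty interior, having $N_1$ and $N_2$ faces, and put $N=N_1+N_2$. We seek $\mathbf a\in\mathcal P$ and $\mathbf b\in\mathcal Q$ with

$$|\mathbf b-\mathbf a|=d(\mathcal P,\mathcal Q)=\min\{|\mathbf y-\mathbf x|:\ \mathbf x\in\mathcal P,\ \mathbf y\in\mathcal Q\}. \tag{1}$$

We consider four requirements on a method for solving (1) in $R^3$.

1. It is exact and deterministic.
2. It uses the ordinary boundary representation, without preprocessing or modifying it.
3. Its working memory is a constant number of cells.
4. Its worst-case time is $O(N)$.

To our knowledge, no earlier method has been shown to meet all four.

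### 1.1. ALGORITHMS BASED ON LOCAL DESCENT

Red (1983) examines all $N_1N_2$ pairs of faces. Lin and Canny (1991) and Mirtich (1998) move between neighbouring vertices, edges and faces, and recognize the optimum by an exact test on Voronoi regions. Gilbert et al. (1988) descend through simplices of $\mathcal Q-\mathcal P$ by means of its support function.

Our starting point is Theorem 1 of Llanas et al. (2003). It states that a reciprocally visible pair of faces is optimal if replacing one face by a neighbour never lowers the distance. Their algorithm QLDPA combines this test with projections and is proved to converge.

Descent methods need very little memory. However, the argument that no pair is visited twice only bounds the number of descent steps by $O(N_1N_2)$.

### 1.2. ALGORITHMS WITH AUXILIARY STRUCTURES OR SAMPLING

Dobkin and Kirkpatrick (1985) solve (1) in linear time by building hierarchies of linear size. If hierarchies are built in advance, the distance can be found in time $O(\log N_1\log N_2)$ (Dobkin and Kirkpatrick, 1990), and intersection can be tested in time $O(\log N)$ (Barba and Langerman, 2015). Without preprocessing, Chazelle et al. (2006) test intersection in expected time $O(\sqrt N)$, using a random sample of that size.

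### 1.3. ALGORITHMS WITH LIMITED MEMORY

The closest results on read-only data concern linear programming. Chan and Chen (2007) give a randomized algorithm with linear expected time and $O(\log N)$ cells in fixed dimension. De et al. (2012) adapt the deterministic method of Megiddo (1983) to run in time $O(N^{1+\epsilon})$ with $O(\log N)$ cells in $R^3$. Banyassady et al. (2018) survey this model.

### 1.4. RESULTS

Theorem 1 below characterizes the pairs of faces that attain $d(\mathcal P,\mathcal Q)$ in $R^n$. For each of the two faces, visibility excludes a half-space of directions for $\mathbf b-\mathbf a$. We show that only one direction has to be excluded.

The theorem of Llanas et al. provides one improving move from a reciprocally visible pair that is not optimal. For disjoint polyhedra in $R^n$, Theorem 2 provides a whole nonincreasing path to the optimum, with fewer than $3N/2$ moves.

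That path is defined in terms of the optimum, so it does not itself yield an algorithm. Theorem 3 gives an algorithm in $R^3$ which meets requirements 1–4. It has the time bound of Dobkin and Kirkpatrick (1985), with constant instead of linear memory.

Theorems 1 and 2 are proved in Section 2, and Theorem 3 in Section 3. Section 4 contains lower bounds, including a quadratic one for QLDPA. Section 5 concludes.

## 2. A necessary and sufficient condition for the minimum and the length of a descent

Two examples in $R^2$ suggest the right condition. Let $\mathcal Q=[-1,1]\times[1,2]$.

- If $\mathcal P=[-10,10]\times[-1,0]$, the two bottom edges form a local minimum that is not global. The shortest vector between them is an inner normal of the edge of $\mathcal P$.
- If $\mathcal P$ has vertices $(0,0)$, $(1,-1)$, $(2,-1)$, the edge joining the first two attains $d(\mathcal P,\mathcal Q)$. Yet it is not visible from the nearest point of $\mathcal Q$.

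In this section the polyhedra lie in $R^n$, $n\ge2$, and *face* means face of dimension $n-1$. For a face $A$ with outer unit normal $\mathbf n_A$, put

$$s_A(\mathbf x)=\mathbf n_A\cdot(\mathbf a-\mathbf x),\qquad \mathbf a\in A.$$

The face is *visible* from $\mathbf x$ if $s_A(\mathbf x)\le0$. Two distinct faces of a polyhedron are *neighbours* if they intersect.

Given faces $A$ of $\mathcal P$ and $B$ of $\mathcal Q$, we always write $(\mathbf a,\mathbf b)$ for a nearest pair of points of $A$ and $B$, and $\mathbf v=\mathbf b-\mathbf a$. The vector $\mathbf v$ is the point of least norm of $B-A$, so it is unique.

- The pair $(A,B)$ is *reciprocally visible* ($RV$) if $s_A(\mathbf b)\le0$ and $s_B(\mathbf a)\le0$, that is, if $\mathbf v\cdot\mathbf n_A\ge0\ge\mathbf v\cdot\mathbf n_B$.
- A *move* replaces one of the two faces by a neighbour. It is *strict* if it lowers $d(A,B)$.
- The pair is a *local minimum* if it admits no strict move.
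- The pair is *optimal* if $d(A,B)=d(\mathcal P,\mathcal Q)$.

The first lemma is Lemma 2 of Llanas et al. (2003).

LEMMA 1. *If $|\mathbf y-\mathbf x|<|\mathbf v|$, then $\mathbf v\cdot(\mathbf x-\mathbf a)>0$ or $\mathbf v\cdot(\mathbf b-\mathbf y)>0$.*

*Proof.* The sum of the two numbers is $|\mathbf v|^2-\mathbf v\cdot(\mathbf y-\mathbf x)>0$. □

The next lemma produces a strict move that also lowers a second quantity.

LEMMA 2. *Let $\mathbf e$ and $\mathbf w$ be vectors such that $\mathbf n_C\cdot\mathbf e\le0$ for every face $C$ of $\mathcal P$ containing $\mathbf a$, and*

$$\mathbf v\cdot\mathbf e>0,\qquad \mathbf v\cdot\mathbf w\ge0,\qquad \mathbf n_A\cdot\mathbf w>0.$$

*For the faces $C\ni\mathbf a$ with $\mathbf n_C\cdot\mathbf w>0$, define*

$$\tau(C)=-\frac{\mathbf n_C\cdot\mathbf e}{\mathbf n_C\cdot\mathbf w}.$$

*If $A'$ minimizes $\tau$, then $A'$ is a neighbour of $A$, $d(A',B)<d(A,B)$ and $\tau(A')<\tau(A)$.*

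*Proof.* Put $\mathbf f=\mathbf e+\tau(A')\mathbf w$, and let $C$ be a face containing $\mathbf a$. If $\mathbf n_C\cdot\mathbf w>0$, then $\mathbf n_C\cdot\mathbf f\le0$ by the choice of $A'$, with equality for $C=A'$. Otherwise $\mathbf n_C\cdot\mathbf f\le0$ because $\tau(A')\ge0$. Hence $\mathbf a+t\mathbf f\in A'$ for small $t>0$.

Since $\mathbf v\cdot\mathbf f>0$, these points are nearer to $\mathbf b$ than $\mathbf a$ is, so $d(A',B)<d(A,B)$. This holds for every minimizer, so $A$ is not one. Finally, $\mathbf a\in A\cap A'$. □

The same lemma holds for $\mathcal Q$, with $B,\mathbf b,-\mathbf v$ in place of $A,\mathbf a,\mathbf v$.

THEOREM 1. *Let $\mathcal P,\mathcal Q$ be bounded convex polyhedra with nonempty interior in $R^n$. A pair of faces $(A,B)$ is optimal if and only if*

1. *it is a local minimum, and*
2. *$\mathbf v$ is a positive multiple of neither $-\mathbf n_A$ nor $\mathbf n_B$.*

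*Proof.* An optimal pair is clearly a local minimum. If $\mathbf v=-\lambda\mathbf n_A$ with $\lambda>0$, an interior point $\mathbf x$ of $\mathcal P$ satisfies $\mathbf v\cdot(\mathbf x-\mathbf a)=\lambda s_A(\mathbf x)>0$. Moving $\mathbf a$ towards $\mathbf x$ then lowers its distance to $\mathbf b$, so the pair is not optimal. The case of $\mathbf n_B$ is symmetric.

Conversely, suppose that 2 holds and the pair is not optimal. By Lemma 1 and symmetry, we may assume that $\mathbf v\cdot(\mathbf x-\mathbf a)>0$ for some $\mathbf x\in\mathcal P$. Take $\mathbf e=\mathbf x-\mathbf a$ and $\mathbf w=\mathbf n_A+\mathbf v/|\mathbf v|$. By 2, both $\mathbf n_A\cdot\mathbf w$ and $\mathbf v\cdot\mathbf w$ are positive. Lemma 2 gives a strict move, so 1 fails. □

Every $RV$ pair satisfies condition 2, so Theorem 1 contains the theorem of Llanas et al.

Suppose now that the polyhedra are disjoint. A vector $\mathbf u$ is *separating* if $\mathbf u\cdot\mathbf x<\mathbf u\cdot\mathbf y$ for all $\mathbf x\in\mathcal P$ and $\mathbf y\in\mathcal Q$. In that case $\mathbf v\cdot\mathbf u>0$ for every pair of faces. A face $A$ of $\mathcal P$ is *free* if $\mathcal P-t\mathbf n_A$ misses $\mathcal Q$ for all $t\ge0$. Free faces of $\mathcal Q$ are defined symmetrically.

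LEMMA 3. *A face $A$ of $\mathcal P$ is free if and only if $\mathbf n_A\cdot\mathbf u>0$ for some separating $\mathbf u$. For a face $B$ of $\mathcal Q$ the condition is $\mathbf n_B\cdot\mathbf u<0$.*

*Proof.* Sufficiency is immediate. If $A$ is free, some $\mathbf u$ strictly separates the closed convex set $\bigcup_{t\ge0}(\mathcal P-t\mathbf n_A)$ from the compact set $\mathcal Q$. Then $\mathbf n_A\cdot\mathbf u\ge0$. Adding a small positive multiple of $\mathbf n_A$ to $\mathbf u$ makes the inequality strict and keeps $\mathbf u$ separating. The case of $B$ is symmetric. □

THEOREM 2. *Let $\mathcal P,\mathcal Q$ be disjoint bounded convex polyhedra with nonempty interior in $R^n$.*

(a) *From any pair of free faces, an optimal pair can be reached by strict moves without returning to a face that has been left. At most $N_1+N_2-2$ moves are used.*

(b) *From any $RV$ pair, an optimal pair can be reached in fewer than $N_1+N_2+\min(N_1,N_2)$ moves. None of them increases the distance, and all but at most two are strict.*

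The ratios in the proof order the faces as in the line shellings of Bruggesser and Mani (1971). Edelsbrunner (1990) uses an order of this kind to exclude cycles of visibility.

*Proof.* (a) Fix a solution $(\mathbf a^*,\mathbf b^*)$ of (1). By Lemma 3 there are separating vectors $\mathbf u,\mathbf u'$ for which the initial faces satisfy

$$\mathbf n_A\cdot\mathbf u>0,\qquad \mathbf n_B\cdot\mathbf u'<0. \tag{2}$$

Suppose that the current pair satisfies (2) and is not optimal. If $\mathbf v\cdot(\mathbf a^*-\mathbf a)>0$, apply Lemma 2 with $\mathbf e=\mathbf a^*-\mathbf a$ and $\mathbf w=\mathbf u$. The move is strict, preserves (2), and lowers

$$\tau(A)=\frac{s_A(\mathbf a^*)}{\mathbf n_A\cdot\mathbf u}.$$

This number depends on $A$ alone, and not on $B$ or $\mathbf a$.

Otherwise Lemma 1 gives $\mathbf v\cdot(\mathbf b-\mathbf b^*)>0$. Apply Lemma 2 to $\mathcal Q$ with $\mathbf e=\mathbf b^*-\mathbf b$ and $\mathbf w=-\mathbf u'$. The move is strict, preserves (2), and lowers $s_B(\mathbf b^*)/(-\mathbf n_B\cdot\mathbf u')$. Thus no face is entered again, and the process ends at an optimal pair.

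(b) Assume $N_1\le N_2$ and fix a separating $\mathbf u$. Call a face $C$ a *front* face if it belongs to $\mathcal P$ and $\mathbf n_C\cdot\mathbf u>0$, or to $\mathcal Q$ and $\mathbf n_C\cdot\mathbf u<0$. Let $f_1$ and $f_2$ be the numbers of front faces of $\mathcal P$ and $\mathcal Q$.

Let $(A_0,B_0)$ be the initial pair, with nearest points $\mathbf a_0,\mathbf b_0$. Put

$$\delta=d(\mathcal P,\mathcal Q),\qquad \mathbf c=\mathbf b_0+\delta\mathbf n_{A_0},\qquad \mathbf c'=\mathbf a_0+\delta\mathbf n_{B_0}.$$

Reciprocal visibility gives $s_{A_0}(\mathbf c)<0$ and $s_{B_0}(\mathbf c')<0$.

*Stage 1.* We keep $B=B_0$ and $s_A(\mathbf c)<0$. While no front face contains $\mathbf a$, apply Lemma 2 with $\mathbf e=\mathbf u$ and $\mathbf w=\mathbf c-\mathbf a$. We have $\mathbf n_A\cdot\mathbf w=-s_A(\mathbf c)>0$. Since $\mathbf b$ is the projection of $\mathbf a$ onto $B_0$, we also have $\mathbf v\cdot(\mathbf b_0-\mathbf b)\ge0$, and so

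$$\mathbf v\cdot\mathbf w\ge|\mathbf v|^2-\delta|\mathbf v|\ge0.$$

The lemma therefore applies. The move preserves $s_A(\mathbf c)<0$ and lowers $(\mathbf n_A\cdot\mathbf u)/s_A(\mathbf c)$.

When a front face contains $\mathbf a$, we move to it, unless $A$ is already a front face, and the stage ends. This last move does not increase the distance. Each move of the stage leaves a different face that is not a front face, so there are at most $N_1-f_1$ moves.

*Stage 2.* We keep $A$ a front face and $s_B(\mathbf c')<0$. While no front face contains $\mathbf b$, we distinguish two cases.

- If $\mathbf v\cdot(\mathbf a_0-\mathbf a)>0$, apply Lemma 2 to $\mathcal P$ with $\mathbf e=\mathbf a_0-\mathbf a$ and $\mathbf w=\mathbf u$. The new face is a front face, and $s_A(\mathbf a_0)/(\mathbf n_A\cdot\mathbf u)$ decreases.
- Otherwise apply Lemma 2 to $\mathcal Q$ with $\mathbf e=-\mathbf u$ and $\mathbf w=\mathbf c'-\mathbf b$. This is allowed because
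$$-\mathbf v\cdot\mathbf w=|\mathbf v|^2-\mathbf v\cdot(\mathbf a_0-\mathbf a)-\delta\,\mathbf v\cdot\mathbf n_{B_0}\ge0.$$
The move preserves $s_B(\mathbf c')<0$ and lowers $-(\mathbf n_B\cdot\mathbf u)/s_B(\mathbf c')$.

When a front face contains $\mathbf b$, we move to it if necessary, as in Stage 1. This stage has at most $(f_1-1)+(N_2-f_2)$ moves.

*Stage 3.* Both faces are now front faces. The proof of (a), with $\mathbf u'=\mathbf u$, reaches an optimal pair in at most $f_1+f_2-2$ moves.

The total is at most $N_1+N_2+f_1-3$. Only the last moves of Stages 1 and 2 can fail to be strict. □

## 3. The walk-and-prune algorithm

We now work in $R^3$. Each polyhedron is given by a read-only doubly connected edge list. Thus each half-edge points to its origin, twin, successor, predecessor and face, each vertex and face points to an incident half-edge, and each vertex has coordinates. No general position is assumed.

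We use the constant-workspace model (Asano et al., 2011). Arithmetic operations and comparisons take unit time. A memory cell holds a pointer, an integer of $O(\log N)$ bits, or a real number. Every real number we store is a rational function of bounded degree in a bounded number of input coordinates.

The walk-and-prune algorithm (WPA) searches for the direction of $\mathbf b-\mathbf a$. The two polyhedra divide the directions into regions, of which there may be of order $N_1N_2$. As in Megiddo (1983), we repeatedly shrink a set containing the solution. In his method the cuts come from medians of unsorted data. Here they come from the walks themselves: a walk that crosses many boundaries meets them in order, and this allows a fixed fraction of them to be discarded.

### 3.1. THE FUNCTION TO BE MAXIMIZED

Define the concave, positively homogeneous function

$$g(\mathbf u)=\min_{\mathbf y\in\mathcal Q}\mathbf u\cdot\mathbf y-\max_{\mathbf x\in\mathcal P}\mathbf u\cdot\mathbf x .$$

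The vectors $\mathbf u$ for which a vertex $\mathbf p$ attains the maximum form a cone. It is generated by outer normals $\mathbf n_1,\dots,\mathbf n_r$ of the faces around $\mathbf p$, numbered cyclically from the half-edge stored with $\mathbf p$. These normals are computed as vector products and are not normalized.

Divide this cone into the cones generated by $\mathbf n_1,\mathbf n_i,\mathbf n_{i+1}$, for $1<i<r$, and call them *red cones*. Their two-dimensional faces are the red *walls*. The same construction for $-\mathcal Q$ gives *blue* cones and walls. The following facts are immediate.

- The cones of each colour triangulate $R^3$. By Euler's formula there are $O(N)$ cones and walls.
- A cone is named by one half-edge. Its generators and the three adjacent cones are found by following $O(1)$ pointers, so the triangulations need not be stored.
- On the intersection of a red cone $\sigma$ and a blue cone $\sigma'$, we have $g(\mathbf u)=\mathbf u\cdot(\mathbf q-\mathbf p)$, where $\mathbf p\in\mathcal P$ and $\mathbf q\in\mathcal Q$ are the corresponding vertices.

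We use two pairs of functions:

$$G=g,\qquad H(\mathbf u)=|\mathbf u|; \tag{3}$$

$$G(\mathbf u)=\mathbf u\cdot\mathbf o,\qquad H=G-g. \tag{4}$$

In (4), $\mathbf o$ is an interior point of $\mathcal Q-\mathcal P$. This second pair is needed only when the polyhedra intersect. In both cases $G$ is concave, while $H$ is convex and positive away from the origin. For $\mathbf u\ne\mathbf 0$ define the continuous function

$$\psi(\mathbf u)=\begin{cases}G(\mathbf u)/H(\mathbf u)&\text{if }G(\mathbf u)\ge0,\\ G(\mathbf u)&\text{if }G(\mathbf u)<0.\end{cases}$$

WPA maximizes $\psi$ on one of the six squares $\Sigma$ bounding the cube $[-1,1]^3$. From now on, interiors and boundaries of subsets of $\Sigma$ refer to its plane, in which we use coordinates $(x,y)$.

On a convex polygon with $O(1)$ sides contained in $\Sigma\cap\sigma\cap\sigma'$, a maximizer of $\psi$ is found in constant time. In case (4), or if $G\le0$ on the polygon, some vertex is a maximizer. Otherwise there is a maximizer which is a vertex, a positive multiple of $\mathbf q-\mathbf p$, or a positive multiple of the projection of $\mathbf q-\mathbf p$ onto the linear span of a side. Positive values are compared through their squares.

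### 3.2. TRAPEZOIDS, TOURS AND CUTS

A *trace* is an intersection of a wall with $\Sigma$ that has positive length. Traces are segments, and two traces of the same colour can meet only at a common endpoint.

A *basic point* is an endpoint of a trace or a corner of $\Sigma$. A *basic line* passes through a basic point and is parallel to a trace or to a side of $\Sigma$. An *admissible line* is a basic line, or a horizontal line through the crossing point of two basic lines. A *trapezoid* is a set with nonempty interior of the form

$$K=\{y_0\le y\le y_1,\ \lambda(y)\le x\le\rho(y)\}\subset\Sigma,$$

where the four bounding lines are admissible and $\lambda\le\rho$ on $[y_0,y_1]$. It may be a triangle. There are finitely many trapezoids, and each is described by $O(1)$ pointers.

A *region* of $K$ is a set $K\cap\sigma\cap\sigma'$ with nonempty interior. The regions cover $K$. We denote by $\nu(K)$ the number of traces meeting the interior of $K$.

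To *cut* $K$ by at most five admissible lines, we divide it along these lines. We also divide it along the horizontals through the points where the nonhorizontal ones cross each other or the lateral sides of $K$. This gives $O(1)$ trapezoids, called *pieces*.

Degenerate cases are handled by a symbolic perturbation, in the spirit of Edelsbrunner and Mücke (1990). Put

$$K^\varepsilon=\{y_0+\varepsilon\le y\le y_1-\varepsilon,\ \lambda(y)+\varepsilon^2\le x\le\rho(y)-\varepsilon^2\}.$$

If $K'\subset K$, then $K'^\varepsilon\subset K^\varepsilon$. For all sufficiently small $\varepsilon>0$, every trapezoid has the following properties.

- (E1) $K^\varepsilon$ has four distinct corners, and none lies on a trace. Indeed, each corner describes a parabola as $\varepsilon$ varies.
- (E2) No basic point lies on a bounding line of $K^\varepsilon$, or strictly between that line and the corresponding line of $K$.
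- (E3) The interior of each region of $K$ meets the interior of $K^\varepsilon$.

No value of $\varepsilon$ is computed. Each test involving it asks for the sign of a polynomial of bounded degree in $\varepsilon$, which is given by the lowest nonzero coefficient.

**Tours.** The *handle* of $K$ is the pair of cones containing the lower left corner of $K^\varepsilon$. The *tour* of a piece $K'$ of $K$ starts at that corner. It climbs the left side of $K^\varepsilon$ to the level of the bottom of $K'^\varepsilon$, goes horizontally to the lower left corner of $K'^\varepsilon$, and then goes once round $\partial K'^\varepsilon$.

A tour has at most six straight *legs*, all in the interior of $K$. Each turning point is a corner of $T^\varepsilon$ for some trapezoid $T$. By (E1) and (E2), a leg can meet a trace only by crossing it at a point interior to both segments.

Starting from the handle, we can therefore follow a tour while maintaining the current red and blue cones. We find which cone the leg leaves first and replace it by the adjacent one, replacing both in case of a tie. Each crossing takes constant time. The tour also yields the handle of $K'$. For each pair $(\sigma,\sigma')$ met on $\partial K'^\varepsilon$, we *inspect* the region $K'\cap\sigma\cap\sigma'$, that is, we maximize $\psi$ on it.

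**Pruning cuts.** Suppose that a leg crosses traces $e_1,\dots,e_{3k}$ of one colour, in this order. The line of the leg is a perturbation of an admissible line $L$. Let $\theta$ be an affine function that vanishes on $L$ and has a positive value $\theta_0$ on the leg.

Let $h^+$ and $h^-$ be the maximum and minimum of $\theta$ on $e_{k+1}\cup\dots\cup e_{2k}$. Let $e^+$ and $e^-$ be traces of this middle group on which they are attained. The *pruning cut* of $K$ uses the lines

$$\theta=0,\qquad \theta=h^+,\qquad \theta=h^-,\qquad \text{the line of }e^+,\qquad \text{the line of }e^-. \tag{5}$$

All of them are admissible. They are found with constant memory by following the leg a second time, as far as $e_{2k}$.

### 3.3. WALK-AND-PRUNE ALGORITHM (WPA)

```
I (Start)
  K = Σ
  Find the handle of K by scanning all the cones

II (First cut)
  Let (σ, σ') be the handle of K
  if (K is contained in σ ∩ σ') then
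     return a maximizer of ψ on K
  endif
  Choose a wall of σ or σ' whose trace meets the interior of K
  Cut K by the line of this trace
  k = 1

III (Walk and prune)
  do for each piece K' of K
     Follow the tour of K', inspecting regions
     if (6k traces of one colour have been crossed on one leg) then
        Stop at once; forget the pieces and the inspections
        k = 2k
        Make the pruning cut of K given by these 3k traces
        go to III
     endif
  enddo

IV (Selection)
  K = a piece whose inspections gave the largest value of ψ
  Keep its handle
  go to II
```

The wall required in II exists. The interior of $K$ meets the interior of each cone of the handle. If $K$ is not contained in one of these cones, its interior also meets the boundary of that cone.

The analysis rests on three lemmas.

LEMMA 4. *If $\mathbf u,\mathbf u'\in\Sigma$ and $\psi(\mathbf u')>\psi(\mathbf u)$, then $\psi>\psi(\mathbf u)$ on the half-open segment $]\mathbf u,\mathbf u']$.*

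*Proof.* If $G(\mathbf u)<0$, then $G(\mathbf u')>G(\mathbf u)$. By concavity, $G>G(\mathbf u)=\psi(\mathbf u)$ on the segment. At each point $\psi$ either equals $G$ or is nonnegative, so the claim holds.

If $G(\mathbf u)\ge0$, the function $G-\psi(\mathbf u)H$ is concave, zero at $\mathbf u$ and positive at $\mathbf u'$. Hence it is positive on the segment. □

LEMMA 5. *The piece selected in IV contains a maximizer of $\psi$ on $K$.*

*Proof.* First, every region $R$ of a piece $K''$ that touches $\partial K''$ has been inspected. Its interior is convex, meets $K''^\varepsilon$ by (E3), and has points outside $K''^\varepsilon$. Hence it meets $\partial K''^\varepsilon$.

Let $\mathbf u$ be the best point found, and let $K'\ni\mathbf u$ be the selected piece. Suppose that some $\mathbf u'\in K$ satisfies $\psi(\mathbf u')>\max_{K'}\psi$. Let $\mathbf m$ be the last point of $[\mathbf u,\mathbf u']$ in $K'$.

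There are finitely many regions, so one region $R$ of some piece $K''\ne K'$ contains points of $]\mathbf m,\mathbf u']$ arbitrarily near $\mathbf m$. As $R$ is closed, $\mathbf m\in R$. As $\mathbf m\in K'\cap K''$, it lies on $\partial K''$. Thus $R$ was inspected. By Lemma 4, $R$ contains a point better than $\mathbf u$, a contradiction. □

LEMMA 6. *Every piece $K'$ of a pruning cut given by $3k$ traces satisfies $\nu(K')\le\nu(K)-k$.*

*Proof.* All the traces $e_1,\dots,e_{3k}$ meet the interior of $K$. Divide them into three consecutive groups of $k$. We show that the interior $U$ of $K'$ misses a whole group.

By (E2), each $e_i$ has one endpoint with $\theta\le0$ and the other with $\theta>\theta_0$. The set $U$ is convex and misses the lines (5). If $\theta>h^+$ on $U$, or $\theta<h^-$ on $U$, then $U$ misses the middle group. Two cases remain.

- If $0<\theta<h^+$ on $U$, put $S=\{0<\theta<h^+\}$ and $e=e^+$.
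- If $h^-<\theta<0$ on $U$, put $S=\{h^-<\theta\le\theta_0\}$ and $e=e^-$.

In both cases the strip $S$ contains $U$ and the leg, and the line of $e$ meets $S$ only in relative interior points of $e$. No other trace of the same colour contains such a point. Hence, for $e_i\ne e$, the connected set $e_i\cap S$ stays on the side of that line on which $e_i$ crosses the leg.

Within $S$, the first and last groups therefore lie on opposite sides of the line of $e$. Since $U$ lies on one side, it misses one of them. □

THEOREM 3. *Let $\mathcal P,\mathcal Q\subset R^3$ be bounded convex polyhedra with nonempty interior, given by read-only doubly connected edge lists. In the model above, an exact solution of (1) can be found deterministically in time $O(N_1+N_2)$ with $O(1)$ memory cells. If the polyhedra intersect, the solution is a common point.*

*Proof.* We first analyse WPA and then recover the points.

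*Analysis of WPA.* By Lemma 5, $K$ always contains a maximizer of $\psi$ on $\Sigma$. Call a passage from II through IV a *round*. Whenever III is entered, every piece satisfies

$$\nu(K')\le\nu(K)-k. \tag{6}$$

For $k=1$ this holds because the trace chosen in II misses the interiors of the pieces. For larger $k$ it is Lemma 6. In particular $k\le\nu(K)$, so each round ends.

One execution of III follows $O(1)$ legs and crosses at most $12k$ traces on each. It takes time $O(k)$, including the computation of a new cut. Since $k$ doubles, a round that ends with the value $k$ takes total time $O(k)$. By (6), that round lowers $\nu(K)$ by at least $k$. All the rounds together therefore take time $O(\nu(\Sigma))=O(N)$. Step I also takes time $O(N)$.

The algorithm stores only $K$, its handle, $O(1)$ pieces, the state of one tour, the best point with its piece and handle, and some counters. This is $O(1)$ cells.

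*Splitting a vector.* Suppose that we know $\mathbf u\ne\mathbf 0$ and $\mathbf z\in\mathcal Q-\mathcal P$ with $\mathbf u\cdot\mathbf z=g(\mathbf u)$. We can then find $\mathbf x\in\mathcal P$ and $\mathbf y\in\mathcal Q$ with $\mathbf y-\mathbf x=\mathbf z$ within the same bounds, as follows.

Such points must lie in the set $F$ where $\mathbf u$ is maximized on $\mathcal P$ and the set $F'$ where it is minimized on $\mathcal Q$. A scan identifies these sets. If $F$ is a vertex or an edge, intersect $F+\mathbf z$ with the half-spaces of $\mathcal Q$, one at a time. The case of $F'$ is symmetric.

Otherwise $F+\mathbf z$ and $F'$ are coplanar convex polygons, and we use the sweep of Shamos and Hoey (1976). Four pointers advance along their upper and lower chains. Between consecutive vertices, two polygons with at most four sides are tested for a common point.

*Disjoint polyhedra.* Run WPA with (3) on the six squares, and let $\mathbf u^*$ be the best result. Let $\mathbf z$ be the point of least norm of $\mathcal Q-\mathcal P$. Then $g(\mathbf z)=|\mathbf z|^2$, and $g(\mathbf u)\le\mathbf u\cdot\mathbf z\le|\mathbf u||\mathbf z|$ for all $\mathbf u$. So the polyhedra are disjoint exactly when $g(\mathbf u^*)>0$, and in that case

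$$\mathbf z=g(\mathbf u^*)\,\mathbf u^*/|\mathbf u^*|^2 .$$

Splitting $\mathbf z$ solves (1).

*Intersecting polyhedra.* Now $g\le0$ everywhere. Let $\mathbf p_0$ be the mean of a vertex of $\mathcal P$ and three adjacent vertices; it is an interior point. Let $\mathbf q_0$ be a vertex of $\mathcal Q$, and put $\mathbf o=\mathbf q_0-\mathbf p_0$. If $\mathbf o=\mathbf 0$, we have a common point.

Otherwise run WPA with (4) on the six squares. Let $\mu>0$ be the maximum, attained at $\mathbf u^*$, and put $\mathbf z=(1-1/\mu)\mathbf o$. By homogeneity $G\le\mu H$ everywhere. This says that $g(\mathbf u)\le\mathbf u\cdot\mathbf z$ for all $\mathbf u$, with equality at $\mathbf u^*$. Hence $\mathbf z\in\mathcal Q-\mathcal P$, and we can split it as $\mathbf y-\mathbf x$.

From $g(\mathbf u^*)\le0<\mathbf u^*\cdot\mathbf o$ we get $\mu\le1$. Since $\mu\mathbf z+(1-\mu)\mathbf o=\mathbf 0$, the point

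$$\mu\mathbf x+(1-\mu)\mathbf p_0=\mu\mathbf y+(1-\mu)\mathbf q_0$$

belongs to both polyhedra. □

## 4. Worst-case examples

### 4.1. NUMBER OF STEPS OF QLDPA

From an $RV$ pair $(A,B)$, QLDPA scans the neighbours of $A$ and then those of $B$. It takes the first strict move that leads to another $RV$ pair.

PROPOSITION 1. *For all $r,s\ge2$ there are disjoint polyhedra in $R^3$, with $N_1=r+3$ and $N_2\le2s$, on which QLDPA makes at least $(r-1)(s-1)$ moves for a suitable initial $RV$ pair and a suitable order of the lists of neighbours.*

*Proof.* Let $\alpha,\beta>0$ be small. Let $\mathcal Q$ be the convex hull of the points

$$\mathbf q_i=((-1)^i,\ i,\ 1+\alpha i^2),\qquad 0\le i\le s+1 .$$

It has at most $2s$ faces. For $1\le j\le s$, consider the affine function

$$z-1-\alpha(2jy-j^2)-\tfrac{\alpha}{2}\bigl(1-(-1)^jx\bigr).$$

Its value at $\mathbf q_i$ is $\alpha(i-j)^2$ if $i-j$ is even, and $\alpha((i-j)^2-1)$ otherwise. So the triangle $B_j$ with vertices $\mathbf q_{j-1},\mathbf q_j,\mathbf q_{j+1}$ is a lower face.

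Put $x_i=i/r-1/2$ for $0\le i\le r$. Let $\mathcal P$ be the prism $|y|\le s+10$ over the polygon with vertices $(x,z)=(x_i,-\beta x_i^2)$. Let $A_i$ be its upper face over $[x_{i-1},x_i]$.

For small $\alpha$ and $\beta$, all pairs $(A_i,B_j)$ are $RV$ and have distance less than 2. The ends of the prism are farther than that from $\mathcal Q$, and its bottom is invisible from $\mathcal Q$. QLDPA therefore never moves from $(A_i,B_j)$ to one of these three faces.

For $\beta=0$, projection onto the $xz$-plane gives

$$d(A_i,B_j)=1+\frac\alpha2\min_{x_{i-1}\le x\le x_i}\Bigl(j^2+(j-1)^2+(-1)^j(2j-1)x\Bigr)+O(\alpha^2).$$

The coefficient of $\alpha$ lies strictly between $(j-1)^2$ and $j^2$, so it increases strictly with $j$. It increases strictly with $i$ when $j$ is even, and decreases strictly with $i$ when $j$ is odd. Choosing first $\alpha$ and then $\beta$ small enough, the distances obey the same inequalities.

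List $B_{j-1}$ first among the neighbours of $B_j$, and start at $(A_1,B_s)$. For each $j$ the algorithm goes to $A_1$ if $j$ is even and to $A_r$ if $j$ is odd. Only then, if $j>1$, does it pass to $B_{j-1}$. Each of the values $j=s-1,\dots,1$ costs $r-1$ moves. □

### 4.2. LENGTH OF THE SHORTEST DESCENT

In $R^3$ the bound of Theorem 2(a) is sharp up to an additive constant.

PROPOSITION 2. *For all $N_1,N_2\ge6$ there are disjoint polyhedra in $R^3$ and a pair of free faces from which at least $N_1+N_2-10$ moves are needed to reach an optimal pair by strict moves.*

*Proof.* Put $r=N_1-4$ and $s=N_2-4$. Let $\mathcal P$ be the prism $|y|\le M$ over the polygon with vertices $(x,z)=(i,-i^2)$, $0\le i\le r$, and $(r,-r^2-1)$. Let $\mathcal Q$ be the prism $|x|\le M$ over the polygon with vertices $(y,z)=(j,1+j^2)$, $0\le j\le s$, and $(s,s^2+2)$. The only nearest points are $(0,0,0)$ and $(0,0,1)$.

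Let $A_i$ be the face of $\mathcal P$ between vertices $i-1$ and $i$ of its polygon, and define $B_j$ likewise. The faces $A_r$ and $B_s$ are free, by Lemma 3 with $\mathbf u=(0,0,1)$.

For large $M$, strict moves from $(A_r,B_s)$ never enter an end of either prism. The move from $A_r$ to the face $x=r$ is never strict, because the point of that face nearest to any point of $\mathcal Q$ belongs to $A_r$. To reach a face containing the origin, the path must therefore visit $A_{r-1},\dots,A_1$. In the same way it visits $B_{s-1},\dots,B_1$. This takes $r+s-2$ moves. □

### 4.3. TIME OF DETERMINISTIC ALGORITHMS

A standard adversary argument shows that the time in Theorem 3 cannot be improved, whatever memory is allowed.

PROPOSITION 3. *Suppose that the records of the edge lists may be stored in any order. Then every deterministic algorithm that computes $d(\mathcal P,\mathcal Q)$ in $R^3$ without preprocessing reads $\Omega(N)$ records in the worst case.*

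*Proof.* Assume $N_1\ge N_2$. Let $\mathcal P$ be a right pyramid over a regular polygon with vertices $\mathbf p_0,\dots,\mathbf p_{r-1}$, where $r=N_1-1$. Put $h=\lfloor r/2\rfloor$. Place $\mathcal Q$ so that a nearest pair consists of $\mathbf p_h$ and a point farther out on the radial ray through $\mathbf p_h$.

Let block $i$ consist of the records of $\mathbf p_i$, of the edges from $\mathbf p_i$ to $\mathbf p_{i+1}$ and to the apex, and of the lateral face between these edges. Indices are taken modulo $r$. Block $i$ points only to blocks $i-1,i,i+1$, the apex and the base. The last two point into block 0.

The blocks will occupy $r$ equal slots, and at first only block 0 is placed. When the algorithm reads an empty slot, we put there an unplaced block adjacent to those already placed. Before answering any read of a block, we place its two neighbours if necessary. The placed blocks form an interval around 0 which grows by at most two for each read.

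After fewer than $h/2$ reads, block $h$ is still unread. Moving $\mathbf p_h$ slightly outwards then changes the distance but none of the answers given. □

## 5. Conclusion

The sufficient condition of Llanas et al. (2003) and its algorithmic application have been strengthened in three ways.

- In every dimension, a local minimum is optimal exactly when the shortest vector from each face to the other is not an inner normal of the face it leaves.
- For disjoint polyhedra in every dimension, a reciprocally visible pair is joined to an optimal pair by a nonincreasing path of fewer than $3N/2$ moves.
- In $R^3$, a nearest pair of points can be found from read-only edge lists in linear time with constant memory. No deterministic algorithm without preprocessing is asymptotically faster.

These are worst-case results in exact arithmetic; WPA has not been implemented or timed. We do not know whether Theorem 2(b) holds for intersecting polyhedra whose boundaries meet, or whether Theorem 3 extends to higher dimensions.
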